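\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\bluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
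\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{\textsf{Strong Convergence of FISTA\\ under a Sharp Condition on the Momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In April 2026, Bartz, Bauschke, Gao, and Moursi showed that FISTA converges \emph{strongly} when the proximal gradient operator is affine and the momentum comes from a classical parameter sequence. An example given by Bauschke and Tung in December 2026 shows that some restriction on the problem is unavoidable.

Here we determine how far the restriction on the momentum $(\alpha_n)$ can be lifted. Strong convergence to the nearest solution holds whenever the products $\prod_{k=n}^{n^2}\max\{1,|\alpha_k|\}$ are bounded. This covers every momentum rule with values in $[-1,1]$, adaptive or not. For momentum at least $1$, the condition is also \emph{necessary}. We then pass from quadratic to smooth self-concordant objectives. There we obtain strong convergence globally for the classical parameters and for $\alpha_n=n/(n+\alpha)$ with $\alpha>1$, and locally for all momentum in $[-1,1]$.
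\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{subequations}\label{intro}
\begin{empheq}[box=\bluebox]{align}
&X\text{ is a real Hilbert space,}\\
&f\colon X\to\RR\text{ is convex and $\beta$-smooth for some $\beta>0$,}\\
&g\colon X\to\left]-\infty,+\infty\right]\text{ is proper, convex, and lower semicontinuous,}\\
&F:=f+g\text{ attains its minimum $\mu$ on a set $S\neq\varnothing$.}
\end{empheq}
The associated proximal gradient operator is
\begin{empheq}[box=\bluebox]{equation}
T:=\operatorname{P}_{\frac1\beta g}\circ\big(\Id-\tfrac1\beta\nabla f\big).
\end{empheq}
\end{subequations}
A real \emph{momentum sequence} $(\alpha_n)_{n\geq1}$ and a starting point $x_{-1}=x_0\in X$ determine the iteration
\begin{empheq}[box=\bluebox]{equation}\label{alg}
(\forall n\in\NN)\qquad y_n:=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}:=Ty_n.
\end{empheq}
The value of $\alpha_0$ is irrelevant, and we fix $\alpha_0:=1$. We call the momentum \emph{classical} if
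\begin{equation}\label{classical}
(\forall n\in\NN)\quad\alpha_{n+1}=\frac{t_n-1}{t_{n+1}},\quad\text{where}\quad t_0=1,\quad t_n\geq\frac{n+2}{2},\quad t_n^2\geq t_{n+1}^2-t_{n+1}.
\end{equation}
In that case \eqref{alg} is Beck and Teboulle's FISTA \cite{BT}, which extends Nesterov's method \cite{Nest}. Three results form the background of this paper.

\begin{fact}[Nesterov, 1983; Beck--Teboulle, 2009; Bo\c{t}--Fadili--Nguyen and Jang--Ryu, 2025]\label{f:weak}
For classical momentum, $F(x_n)-\mu=\mathcal O(1/n^2)$ {\rm\cite{BT,Nest}}, and $(x_n)_{n\in\NN}$ converges weakly to a point in $S$ {\rm\cite{BM,BFN,JR}}.
\end{fact}

\begin{fact}[Bartz--Bauschke--Gao--Moursi, 2026]\label{f:BBGM}
{\rm(See \cite[Theorem~3.2]{BBGM}.)} If the momentum is classical and $T$ is affine, then $x_n\to P_Sx_0$ and $y_n\to P_Sx_0$.
\end{fact}

\begin{fact}[Bauschke--Tung, 2026]
{\rm(See \cite[Theorem~5.1]{BTung}.)} There are a convex quadratic $f$, an indicator function $g$ of a closed convex cone, and a starting point such that $(x_n)_{n\in\NN}$ fails to converge strongly for every nonnegative momentum sequence.
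\end{fact}

Fact~\ref{f:BBGM} removed the closedness assumptions from an earlier theorem of Moursi, Naguib, Pavlovic, and Vavasis \cite{MNPV}, at the price of a narrower class of parameters (see \cite[Remark~4.2]{BBGM}). Condition \eqref{classical} excludes, for instance, constant momentum and restarts.

Our aim is to find \emph{the exact bound on the size of the momentum under which Fact~\ref{f:BBGM} remains true}. The answer is expressed through
\begin{empheq}[box=\bluebox]{equation}\label{W}
a_n:=\max\{1,|\alpha_n|\},\qquad W:=\sup_{n\geq1}\prod_{k=n}^{n^2}a_k,\qquad \Gamma:=\prod_{k\geq1}a_k.
\end{empheq}
Clearly $1\leq W\leq\Gamma\leq+\infty$. We show that \eqref{classical} can be replaced by $W<+\infty$, with an error bound that is uniform in the momentum (Theorem~\ref{t:suff}), and that no weaker bound on $|\alpha_n|$ suffices (Theorem~\ref{t:nec}). When $\Gamma<+\infty$, we also treat self-concordant objectives, for which $T$ need not be affine (Theorem~\ref{t:sc}). None of these theorems uses a closedness or growth condition.

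Section~\ref{s:aux} reduces affine problems to polynomials and bounds these polynomials from both sides. Section~\ref{s:main} contains the results for affine $T$, and Section~\ref{s:sc} deals with self-concordant objectives. For unexplained notation, see \cite{BC}.

\section{Auxiliary results}\label{s:aux}

We start with some known properties of $T$ and check that classical momentum falls within our scope.

\begin{fact}\label{f:basic}
Assume that \eqref{intro} holds.
\begin{enumerate}
\item\label{f:b1} $T$ is nonexpansive and $\Fix T=S$.
\item\label{f:b2} $(\forall x,y\in X)$ $F(Ty)+\frac\beta2\|Ty-x\|^2\leq F(x)+\frac\beta2\|y-x\|^2$.
\item\label{f:b3} If $L\colon X\to X$ is linear and nonexpansive, then $(\Fix L)^\perp=\cran(\Id-L)$.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:b1}: \cite[Proposition~26.1(iv)]{BC}. \ref{f:b2}: \cite[Theorem~10.16]{Beck}. \ref{f:b3}: \cite[Fact~2.4(i)]{BBGM}.
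\end{proof}

\begin{lemma}\label{l:classical}
Classical momentum satisfies $W\leq\Gamma\leq e^{1/4}$.
\end{lemma}
\begin{proof}
By \eqref{classical}, $t_{n+1}\leq\frac12+\sqrt{t_n^2+1/4}\leq t_n+\frac12+\frac1{4(n+2)}$. Put $u_n:=t_n-\frac{n+2}2\geq0$ and
\[
\eta_n:=u_n-u_{n+1}+\frac1{4(n+2)}\geq\max\{0,\,t_n-1-t_{n+1}\}.
\]
Since $\alpha_{n+1}\geq0$, we get
\[
a_{n+1}-1\leq\frac{\eta_n}{t_{n+1}}\leq\frac{2\eta_n}{n+3}\leq\frac{2u_n}{n+2}-\frac{2u_{n+1}}{n+3}+\frac1{2(n+2)(n+3)}.
\]
Summing and using $u_0=0$ gives $\sum_{n\geq1}(a_n-1)\leq1/4$.
\end{proof}

When $T$ is affine, its linear part need not be self-adjoint, and $f$ and $g$ need not be quadratic. The next lemma nevertheless makes the spectral theorem available. Linearizing a Lipschitz map by an invariant mean is a standard device in Banach space theory; see \cite[Chapter~7]{BL}.

\begin{lemma}[symmetrization]\label{l:sym}
Assume that \eqref{intro} holds and that $T$ is affine, with linear part $L$.
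\begin{enumerate}
\item\label{l:s1} There is a self-adjoint $K$ with $0\leq K\leq\Id$ and $KL=L^*K\geq L^*L$.
\item\label{l:s2} If $p,q$ are real polynomials with $|p|\leq|q|$ on $[0,1]$, then $(\forall x\in X)$ $\|Lp(L)x\|\leq\|q(L)x\|$.
\item\label{l:s3} $(\forall x\in X)$ $T^mx\to P_Sx$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:s1}: The operator $G:=\Id-\frac1\beta\nabla f$ is nonexpansive, and it is the gradient of the convex function $\frac12\|\cdot\|^2-\frac1\beta f$. Moreover, $Gx-Tx\in\partial(\frac1\beta g)(Tx)$ for all $x$. Like every abelian group, $(X,+)$ has an invariant mean \cite[Appendix~C]{BL}. This is a positive, translation invariant linear functional $\mathfrak m$ on the bounded real functions on $X$, with $\mathfrak m(1)=1$. Define
\[
\kappa(u,v):=\mathfrak m\big(x\mapsto\scal{G(x+u)-Gx}{v}\big).
\]
Then $|\kappa(u,v)|\leq\|u\|\|v\|$, $\kappa$ is linear in $v$, and $\kappa$ is additive in $u$ by translation invariance. Hence $\kappa(u,v)=\scal{Ku}{v}$ for a linear operator $K$ with $\|K\|\leq1$.

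Let $u_0,u_1,\dots,u_l=u_0$ be points in $X$. Subdifferentials are cyclically monotone and $\sum_i(u_{i+1}-u_i)=0$. Therefore, for every $x\in X$,
\[
\sum_{i<l}\scal{G(x+u_i)-Gx}{u_{i+1}-u_i}\leq0,\qquad
\sum_{i<l}\scal{G(x+u_i)-Gx-Lu_i}{L(u_{i+1}-u_i)}\leq0.
\]
Applying $\mathfrak m$, we find that $K$ and $L^*(K-L)$ are cyclically monotone. By Rockafellar's theorem \cite[Theorem~22.18]{BC}, a continuous linear cyclically monotone operator is the gradient of a convex function. It is then also the Hessian of that function, so it is self-adjoint and positive semidefinite. This proves \ref{l:s1}.

\ref{l:s2}: Put $\|x\|_K:=\scal{x}{Kx}^{1/2}$. From $\|Lx\|^2\leq\scal{Lx}{Kx}$ and $K^2\leq K\leq\Id$ we obtain
\begin{equation}\label{e:norms}
\|Lx\|_K\leq\|Lx\|\leq\|Kx\|\leq\|x\|_K\leq\|x\|.
\end{equation}
Thus $L$ induces a nonexpansive operator on the completion of $(X/\ker K,\|\cdot\|_K)$. By \ref{l:s1}, this operator is self-adjoint and positive semidefinite, so its spectrum lies in $[0,1]$. The spectral theorem and \eqref{e:norms} give $\|Lp(L)x\|\leq\|p(L)x\|_K\leq\|q(L)x\|_K\leq\|q(L)x\|$.

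\ref{l:s3}: This is well known, and it follows quickly from \ref{l:s2}. Indeed, $\|L^{m+1}(\Id-L)\|\leq\max_{\tau\in[0,1]}\tau^m(1-\tau)\to0$. Since $\|L\|\leq1$, Fact~\ref{f:basic}\ref{f:b3} shows that $L^m\to0$ pointwise on $(\Fix L)^\perp$. For $s:=P_Sx$ we have $S=s+\Fix L$, hence $x-s\in(\Fix L)^\perp$ and $T^mx-s=L^m(x-s)\to0$.
\end{proof}

The \emph{residual polynomials} of \eqref{alg} are given by $r_{-1}=r_0=1$ and
\[
r_{n+1}(\tau):=\tau\big(r_n(\tau)+\alpha_n\delta_n(\tau)\big),\qquad\text{where }\delta_n:=r_n-r_{n-1}.
\]
If $T$ is affine with linear part $L$, then induction gives
\begin{equation}\label{e:rep}
(\forall s\in S)\qquad x_n-s=r_n(L)(x_0-s).
\end{equation}
For $\tau\in[0,1[$, write $\lambda:=1-\tau$ and $Q_n:=r_n^2+\frac\tau\lambda\delta_n^2$. Then $Q_0=1$ and
\begin{equation}\label{e:delta}
\delta_{n+1}=\tau\alpha_n\delta_n-\lambda r_n.
\end{equation}
The mixed terms cancel when $Q_{n+1}$ is expanded, which leaves
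\begin{equation}\label{e:Q}
Q_{n+1}=\tau\Big(r_n^2+\frac\tau\lambda\alpha_n^2\delta_n^2\Big)\leq\tau a_n^2Q_n.
\end{equation}
The next proof shows where the window from $n$ to $n^2$ comes from. The value $r_n(\tau)$ stays bounded up to time $\lambda^{-1/2}$, and the factor $\tau^n$ takes over after time $\lambda^{-1}$.

\begin{lemma}[upper bound]\label{l:upper}
If $W<+\infty$, then there is a constant $C$, depending only on $W$, such that $|r_n(\tau)|\leq C\tau^{n/3}$ for all $n\geq1$ and $\tau\in[0,1]$. If $W=1$, then $|r_n(\tau)|\leq\tau^{n/2}$.
\end{lemma}
\begin{proof}
Because $r_n(1)=1$, we may take $\tau<1$. The case $W=1$ follows from \eqref{e:Q}.

\textbf{Claim 1:} With $c:=\sup_{j\in\NN}W^{j+2}2^{1-2^{j-1}}\in[1,+\infty[$, we have
\begin{equation}\label{e:prod}
(\forall m\geq1)(\forall n\in\NN)\qquad\prod_{k=m}^na_k\leq c\sqrt{1+n/m^2}.
\end{equation}
For $m\geq2$, let $j\in\NN$ be minimal with $n\leq m^{2^{j+1}}$. The indices are covered by $j+1$ windows, so the product is at most $W^{j+1}$. Minimality gives $1+n/m^2\geq2^{2^j-2}$. This proves \eqref{e:prod} with $c/W$ in place of $c$. The case $m=1$ follows from the case $m=2$ because $a_1\leq W$.

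\textbf{Claim 2:} $Q_n\leq C_0(1+n\lambda)\tau^n$, where $C_0$ depends only on $W$.\\
If $\lambda\geq1/2$, then \eqref{e:Q} and \eqref{e:prod} give $Q_n\leq c^2(1+n)\tau^n\leq2c^2(1+n\lambda)\tau^n$. Now let $\lambda<1/2$ and $m:=\lceil\lambda^{-1/2}\rceil$. Then
\[
1\leq\lambda m^2\leq4\qquad\text{and}\qquad\tau^{-m}\leq e^{2\lambda m}\leq e^4.
\]
Put $R_n:=\max_{0\leq j\leq n}|r_j|$. For $n<m$,
\begin{align*}
|\delta_{n+1}|&\leq\lambda R_n\sum_{j=1}^{n+1}\prod_{k=j}^na_k\tag{by \eqref{e:delta} and $\delta_0=0$}\\
&\leq c\lambda R_n\sum_{j=1}^{n+1}\Big(1+\frac{\sqrt n}{j}\Big)\tag{by \eqref{e:prod}}\\
&\leq3c\lambda mR_n.\tag{since $\sum_{j\leq m}1/j\leq2\sqrt m$}
\end{align*}
Hence $R_m\leq(1+3c\lambda m)^m\leq e^{12c}$. For $n\leq m$ it follows that $Q_n\leq C_1:=e^{24c}(1+36c^2)$, and so $Q_n\leq e^4C_1\tau^n$. For $n>m$, \eqref{e:Q} and \eqref{e:prod} yield
\[
Q_n\leq c^2(1+n/m^2)\tau^{n-m}Q_m\leq e^4c^2C_1(1+n\lambda)\tau^n.
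\]
This proves Claim~2.

Finally, $(1+n\lambda)\tau^{n/3}\leq(1+n\lambda)e^{-n\lambda/3}\leq3$, so $r_n^2\leq Q_n\leq3C_0\tau^{2n/3}$.
\end{proof}

A lower bound cannot be read off from \eqref{e:Q}, because $\delta_n(\tau)$ may vanish exactly when $\alpha_n$ is large. We therefore average over $\tau$. For $\theta\in\RR$, define complex numbers $\omega_n=\omega_n(\theta)$ by
\begin{equation}\label{e:omega}
\omega_0:=1,\qquad\omega_{n+1}:=e^{i\theta}(\re\omega_n+i\alpha_n\im\omega_n).
\end{equation}
If $0<\theta<\pi/2$ and $\tau=\cos^2\theta$, then \eqref{e:delta} and induction show that
\begin{equation}\label{e:rot}
r_n-i(\cot\theta)\,\delta_n=(\cos\theta)^n\omega_n.
\end{equation}
Up to normalization, \eqref{e:omega} is the Szeg\H{o} recursion, and \eqref{e:moment} below is the moment property of the Bernstein--Szeg\H{o} approximation \cite[Section~1.7]{Simon}. We derive it directly.

\begin{lemma}[lower bound]\label{l:lower}
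Suppose that $\alpha_n\geq1$ for all $n$. Let $m\geq2$ and $I_m:=[\frac1{2m},\frac1m]$.
\begin{enumerate}
\item\label{l:l1} $(\forall\theta\in I_m)$ $|\omega_{m^2+1}(\theta)|^2\leq65e^3\sup_{n}r_n(\cos^2\theta)^2$.
\item\label{l:l2} $\prod_{k=m}^{m^2}\alpha_k\leq4\pi\max_{\theta\in I_m}|\omega_{m^2+1}(\theta)|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:l1}: Let $\tau=\cos^2\theta$. We may assume that $R:=\sup_n|r_n(\tau)|$ is finite. The recursion can be written as $\delta_{k+1}=\alpha_k\delta_k-(\tan^2\theta)r_{k+1}$, and $\tan^2\theta\leq2/m^2$. Suppose that $\delta_n>4R/m$ for some $n$. Since $\alpha_k\geq1$, induction gives $\delta_{n+j}>4R/m-2jR/m^2\geq2R/m$ for $0\leq j\leq m$. Then $r_{n+m}-r_n>2R$, which is impossible. The same argument applies to $-\delta_n$, so $|\delta_n|\leq4R/m$ for all $n$. Now take $n=m^2+1$. By \eqref{e:rot} and $\cot\theta\leq2m$,
\[
|\omega_n|^2\leq(1+\tan^2\theta)^n(R^2+64R^2)\leq65e^3R^2.
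\]

\ref{l:l2}: Note that $|\omega_{n+1}|\geq|\omega_n|\geq1$. With $c_n:=\frac{\alpha_n-1}{\alpha_n+1}\in[0,1[$, \eqref{e:omega} reads $\omega_{n+1}=\frac{1+\alpha_n}2e^{i\theta}(\omega_n-c_n\overline{\omega_n})$. Define rational functions of $z\in\mathbb C$ by $b_0=\psi_0=1$ and
\[
b_{n+1}:=z\,\frac{b_n-c_n}{1-c_nb_n},\qquad\psi_{n+1}:=\frac{1+\alpha_n}2\,\psi_n\,(1-c_nb_n).
\]
By induction, they have no poles in the closed unit disk, and they satisfy $|b_n|\leq1$ and $\psi_n\neq0$ there. Again by induction, $b_n=\omega_n/\overline{\omega_n}$ and $\psi_n=e^{in\theta}\overline{\omega_n}$ at $z=e^{2i\theta}$. At such a point, $1-c_n^2=4\alpha_n/(1+\alpha_n)^2$ gives
\begin{equation}\label{e:poisson}
\frac{\alpha_n}{|\omega_{n+1}|^2}-\frac1{|\omega_n|^2}
=\frac1{|\omega_n|^2}\Big(\frac{1-c_n^2}{|1-c_nb_n|^2}-1\Big)
=\frac2{|\omega_n|^2}\re\frac{c_nb_n}{1-c_nb_n}
=2\re\frac{c_nz^n}{\psi_n^2(1-c_nb_n)}.
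\end{equation}
Consider the Fej\'er kernel
\[
\Phi:=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)z^j=\frac{\sin^2(m\theta)}{m\sin^2\theta}.
\]
For $n\geq m$, the function $z^n\Phi/(\psi_n^2(1-c_nb_n))$ is holomorphic near the closed disk and vanishes at $0$. Its mean over the circle is therefore $0$, and \eqref{e:poisson} yields
\begin{equation}\label{e:moment}
(\forall n\geq m)\qquad\alpha_n\int_0^\pi\frac{\Phi\,d\theta}{|\omega_{n+1}|^2}=\int_0^\pi\frac{\Phi\,d\theta}{|\omega_n|^2}.
\end{equation}
Consequently,
\[
\Big(\prod_{k=m}^{m^2}\alpha_k\Big)\int_0^\pi\frac{\Phi\,d\theta}{|\omega_{m^2+1}|^2}=\int_0^\pi\frac{\Phi\,d\theta}{|\omega_m|^2}\leq\int_0^\pi\Phi\,d\theta=\pi.
\]
On $I_m$ we have $\Phi\geq m\sin^21\geq m/2$, so $\int_{I_m}\Phi\,d\theta\geq1/4$. Restricting the integral on the left to $I_m$ proves \ref{l:l2}.
\end{proof}

\section{Abstract Main Results: Sufficiency and Necessity}\label{s:main}

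By Lemma~\ref{l:classical}, our first main result contains Fact~\ref{f:BBGM}.

\begin{theorem}[Sufficiency]\label{t:suff}
Assume that \eqref{intro} holds, that $T$ is affine, and that $W<+\infty$. Then the sequences generated by \eqref{alg} satisfy
\[
x_n\to P_Sx_0\quad\text{and}\quad y_n\to P_Sx_0.
\]
Moreover, there is a constant $C$, depending only on $W$, such that
\begin{equation}\label{e:compare}
(\forall m\in\NN)(\forall n\geq3m+3)\qquad\|x_n-P_Sx_0\|\leq C\|T^mx_0-P_Sx_0\|.
\end{equation}
If $|\alpha_n|\leq1$ for all $n$, then this inequality holds with $C=1$ for all $n\geq2m+2$.
\end{theorem}
\begin{proof}
Let $L$ be the linear part of $T$, let $s:=P_Sx_0$, and let $n\geq3m+3$. Write $r_n(\tau)=\tau p(\tau)$ with a polynomial $p$. By Lemma~\ref{l:upper}, $|p(\tau)|\leq C\tau^m$ on $[0,1]$. Hence
\begin{align*}
\|x_n-s\|&=\|Lp(L)(x_0-s)\|\tag{by \eqref{e:rep}}\\
&\leq C\|L^m(x_0-s)\|\tag{by Lemma~\ref{l:sym}\ref{l:s2}}\\
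&=C\|T^mx_0-s\|.\tag{since $Ts=s$}
\end{align*}
When $W=1$, we use $|r_n(\tau)|\leq\tau^{n/2}$ in the same way. Lemma~\ref{l:sym}\ref{l:s3} now gives $x_n\to s$. Since $|\alpha_n|\leq W$, also $y_n\to s$.
\end{proof}

The second main result says that $W<+\infty$ is the weakest possible condition on the size of the momentum. A single unconstrained quadratic problem detects every failure, namely
\begin{equation}\label{e:test}
X=L^2[0,1],\qquad f(x)=\tfrac12\int_0^1(1-\tau)x(\tau)^2\,d\tau,\qquad g=0,\qquad\beta=1.
\end{equation}

\begin{theorem}[Necessity]\label{t:nec}
For a sequence $(\bar\alpha_n)_{n\geq1}$ in $[1,+\infty[$, the following are equivalent:
\begin{enumerate}
\item\label{t:n1} $\sup_{n\geq1}\prod_{k=n}^{n^2}\bar\alpha_k<+\infty$.
\item\label{t:n2} $x_n\to P_Sx_0$ for every problem \eqref{intro} with $T$ affine, every $x_0$, and every momentum sequence with $|\alpha_n|\leq\bar\alpha_n$.
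\item\label{t:n3} For the problem \eqref{e:test} and the momentum $\alpha_n=\bar\alpha_n$, the sequence $(x_n)_{n\in\NN}$ is bounded for every $x_0$.
\end{enumerate}
If these conditions fail, then the sequence in \ref{t:n3} is unbounded for all $x_0$ in a dense $G_\delta$ set.
\end{theorem}
\begin{proof}
Theorem~\ref{t:suff} gives \ref{t:n1}$\Rightarrow$\ref{t:n2}. In \eqref{e:test}, $T$ is multiplication by $\tau$ and $S=\{0\}$, so \ref{t:n2}$\Rightarrow$\ref{t:n3}. In the setting of \ref{t:n3}, we have $x_n=r_n(T)x_0$ and $\|r_n(T)\|=\max_{[0,1]}|r_n|$. The two parts of Lemma~\ref{l:lower} combine to
\[
(\forall m\geq2)\qquad\prod_{k=m}^{m^2}\bar\alpha_k\leq260\pi e^3\sup_n\|r_n(T)\|^2.
\]
If \ref{t:n1} fails, then $\sup_n\|r_n(T)\|=+\infty$. The Banach--Steinhaus theorem then gives the last assertion, and in particular \ref{t:n3} fails.
\end{proof}

\begin{remark}[adaptive momentum]
Theorem~\ref{t:suff} applies to whatever sequence a run produces, so $\alpha_n$ may depend on the iterates. At the step size $1/\beta$, it thus covers restart rules such as those in \cite{OC} and the greedy momentum $\alpha_n=1$ of \cite{LLS}. It also shows that $2m+2$ steps with any momentum in $[-1,1]$ are at least as accurate in norm as $m$ steps without momentum.
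\end{remark}

\begin{remark}[comparison to \cite{BBGM,Kind,Neu}]
The proof of Fact~\ref{f:BBGM} in \cite{BBGM} rests on two properties that classical FISTA has on all convex problems, namely $\|x_n-s\|\leq\|x_0-s\|$ and $x_n-y_n\to0$. We use residual polynomials instead, as is customary in regularization theory. For unconstrained least squares and momentum of the form $(n-1)/(n+b)$, they were studied by Neubauer \cite{Neu} and Kindermann \cite{Kind}. The latter expresses them through Gegenbauer polynomials, and the damping factor $\tau^{n/2}$ is already visible there. What is added here is the treatment of every affine $T$, the condition on $W$, and its necessity.
\end{remark}

The next two examples locate the threshold and describe what happens beyond it.

\begin{example}[the threshold]
Let $c>0$, $p\in\RR$, and $\alpha_n=1+c/(n\ln^p(n+1))$. Then $\ln\prod_{k=n}^{n^2}\alpha_k$ has exact order $(\ln n)^{1-p}$. By Theorem~\ref{t:nec}, strong convergence holds on all affine problems if and only if $p\geq1$. For $p=1$ it holds although $\Gamma=+\infty$.
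\end{example}

\begin{example}[closedness becomes necessary]
Let $f=\frac12\|A\cdot-b\|^2$, where $A$ is a continuous linear operator between Hilbert spaces, and let $g=0$, $S\neq\varnothing$, and $\alpha_n=1+1/(4n)$. Then $F(x_n)\to\mu$, but \emph{$(x_n)_{n\in\NN}$ converges for every $x_0$ if and only if $\ran A$ is closed.}

Here $L=\Id-\frac1\beta A^*A$ is self-adjoint, and \eqref{e:Q} gives $r_n(\tau)^2\leq\sqrt{en}\,\tau^n$ for $n\geq1$. Since $(1-\tau)\tau^n\leq1/n$, we get $F(x_n)-\mu=\mathcal O(n^{-1/2})$. If $\ran A$ is closed, then $L$ has norm less than $1$ on $(\ker A)^\perp$, and $x_n\to P_Sx_0$ by \eqref{e:rep}.

If $\ran A$ is not closed, then the spectrum of $L$ contains points $\cos^2\theta$ with $\theta\in I_m$ and $m$ arbitrarily large. Multiplying the imaginary part of a complex number by $\alpha_n$ changes its argument by at most $\frac12\ln\alpha_n\leq1/(8n)$. So the arguments $\varphi_n$ of $\omega_n(\theta)$ can be chosen with $\varphi_{n+m}-\varphi_n\in[\frac38,\frac98]$ for $n\geq m$, and then $\sin^2\varphi_n+\sin^2\varphi_{n+m}\geq1-\cos\frac38$. Because $|\omega_{n+1}|^2-|\omega_n|^2=(\alpha_n^2-1)|\omega_n|^2\sin^2\varphi_n$, we obtain
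\[
|\omega_{m^2+1}|^2\geq\sum_{n=m}^{m^2}\frac{\sin^2\varphi_n}{2n}\geq\frac{1-\cos\frac38}4\sum_{n=2m}^{m^2}\frac1n.
\]
The right side is unbounded in $m$. By Lemma~\ref{l:lower}\ref{l:l1}, $\sup_n\|r_n(L)\|=+\infty$, so $(x_n)_{n\in\NN}$ is unbounded for some $x_0$.
\end{example}

\section{Self-Concordant Minimization with an Affine Constraint}\label{s:sc}

An operator version of \eqref{e:rot} takes us beyond quadratic objectives. Write $\|u\|_x:=\scal{u}{\nabla^2f(x)u}^{1/2}$. The setting of this section is as follows:
\begin{subequations}\label{sc}
\begin{empheq}[box=\bluebox]{align}
&g=\iota_V\text{ for a closed affine subspace $V$},\quad x_0\in V,\quad s:=P_Sx_0,\\
&f\text{ is twice continuously differentiable, and $M\geq0$ satisfies}\\
&\big|\|u\|_x^2-\|u\|_s^2\big|\leq M\|x-s\|_s\|u\|_s^2\label{sc3}\\
&\text{for all $u\in V-V$ and all $x\in V$ with $M\|x-s\|_s\leq1$.}\notag
\end{empheq}
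\end{subequations}
The Hessian $\nabla^2f(s)$ need not be injective or have closed range. Quadratic functions satisfy \eqref{sc3} with $M=0$.

More generally, suppose that $f$ is \emph{self-concordant}, i.e., of class $C^3$ with $|D^3f(x)[u,u,u]|\leq2M_0\|u\|_x^3$ for all $x,u$. If $t:=M_0\|x-s\|_s<1$, then $(1-t)\|u\|_s\leq\|u\|_x\leq(1-t)^{-1}\|u\|_s$. This is \cite[Theorem~2.1.1]{NN}, applied on $s+\operatorname{span}\{x-s,u\}$. Hence \eqref{sc3} holds with $M=4M_0$.

\begin{theorem}[self-concordant minimization]\label{t:sc}
Assume that \eqref{intro} and \eqref{sc} hold, and let $(x_n)_{n\in\NN}$, $(y_n)_{n\in\NN}$ be generated by \eqref{alg}. If $\Gamma<+\infty$ and $\sum_n(F(x_n)-\mu)<+\infty$, then
\[
x_n\to P_Sx_0\quad\text{and}\quad y_n\to P_Sx_0.
\]
Both conditions are satisfied in each of the following cases:
\begin{enumerate}
\item\label{sc:i} The momentum is classical.
\item\label{sc:ii} $(\alpha_n)_{n\geq1}$ is nonnegative and nondecreasing, and $\varliminf n(1-\alpha_n)>1$.
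\item\label{sc:iii} $\Gamma<+\infty$ and $18\,\Gamma^4M\sqrt\beta\,\|x_0-s\|\leq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
All iterates lie in $V$, where $T$ is the gradient step for $f|_V$. We replace $X$ by $V-V$, $f$ by $(f(s+\cdot)-\mu)/\beta$, and $M$ by $M\sqrt\beta$. Thus we may assume that $V=X$, $s=0$, $\mu=0$, and $\beta=1$. Set
\[
B:=(\nabla^2f(0))^{1/2}\qquad\text{and}\qquad D:=(\Id-B^2)^{1/2}.
\]
Polarizing \eqref{sc3} and integrating along $[0,x]$, we obtain, whenever $M\|Bx\|\leq1$ and $u\in X$,
\begin{equation}\label{e:taylor}
|\scal{\nabla f(x)-B^2x}{u}|\leq\tfrac M2\|Bx\|^2\|Bu\|,\qquad
\big|f(x)-\tfrac12\|Bx\|^2\big|\leq\tfrac M6\|Bx\|^3.
\end{equation}
In particular $\ker B\subseteq S$, and so $x_0\perp\ker B$ because $P_Sx_0=0$. If $M\|Bx\|>1$, then convexity and \eqref{e:taylor} give $f(x)\geq f(x/(M\|Bx\|))\geq1/(3M^2)$. Therefore
\begin{equation}\label{e:small}
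3M^2f(x)<1\quad\Rightarrow\quad\|Bx\|^2\leq3f(x).
\end{equation}
For any $y\in X$, we have $\scal{\nabla f(y)}{u}\leq f(u)-f(y)+\scal{\nabla f(y)}{y}$. By \eqref{e:taylor}, the right side is bounded on $\{u:(1+M)\|Bu\|\leq1\}$. So $|\scal{\nabla f(y)}{u}|$ is at most a multiple of $\|Bu\|$. The Riesz representation theorem on $\cran B$ and \eqref{e:taylor} now provide vectors $e_n\perp\ker B$ such that
\begin{equation}\label{e:err}
\nabla f(y_n)=B^2y_n-Be_n,\qquad\text{and}\qquad M\|By_n\|\leq1\ \Rightarrow\ \|e_n\|\leq\tfrac M2\|By_n\|^2.
\end{equation}
Assume from now on that $\Gamma<+\infty$. This holds in case \ref{sc:i} by Lemma~\ref{l:classical}, and $\Gamma=1$ in case \ref{sc:ii}. Since $y_0=x_0$ and $\|By_k\|\leq\Gamma(2\|Bx_k\|+\|Bx_{k-1}\|)$ for $k\geq1$, we have
\begin{equation}\label{e:yx}
\sum_{k=0}^n\|By_k\|^2\leq9\Gamma^2\sum_{k=0}^n\|Bx_k\|^2.
\end{equation}

\textbf{Claim 1:} If $\Pi$ is an orthogonal projector commuting with $B$, then
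\begin{equation}\label{e:stab}
\|\Pi x_n\|^2+\sum_{k=0}^{n-1}\|B\Pi x_k\|^2\leq\Gamma^2\Big(\|\Pi x_0\|+\sum_{k=0}^{n-1}\|\Pi e_k\|\Big)^2.
\end{equation}
Define $v_0:=0$, $v_{n+1}:=\alpha_nv_n-By_n+e_n$, and $w_n:=Dv_n$. By \eqref{e:err} and induction, $x_n-x_{n-1}=Bv_n$. Hence $y_n=x_n+\alpha_nBv_n$, and
\begin{equation}\label{e:matrix}
\begin{pmatrix}x_{n+1}\\w_{n+1}\end{pmatrix}
=\begin{pmatrix}D&B\\-B&D\end{pmatrix}
\begin{pmatrix}Dx_n\\\alpha_nDw_n+e_n\end{pmatrix}.
\end{equation}
The matrix is an isometry of $X\times X$. Put $J_n:=(\|x_n\|^2+\|w_n\|^2+\sum_{k=0}^{n-1}\|Bx_k\|^2)^{1/2}$. Since $\|Dx_n\|^2+\|Bx_n\|^2=\|x_n\|^2$, we get
\[
J_{n+1}=\Big(\|x_n\|^2+\|\alpha_nDw_n+e_n\|^2+\sum_{k=0}^{n-1}\|Bx_k\|^2\Big)^{1/2}\leq a_nJ_n+\|e_n\|.
\]
As $J_0=\|x_0\|$, this proves \eqref{e:stab} for $\Pi=\Id$. The general case follows because $(\Pi x_n,\Pi w_n,\Pi e_n)$ also satisfies \eqref{e:matrix}.

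\textbf{Claim 2:} If $\sum_nf(x_n)<+\infty$, then $x_n\to0$ and $y_n\to0$.\\
By \eqref{e:small}, \eqref{e:yx}, and \eqref{e:err}, the series $\sum\|Bx_n\|^2$ and $\sum\|e_n\|$ converge. Let $\Pi_\varepsilon$ be the spectral projector of $B$ for $[0,\varepsilon]$, where $\varepsilon>0$. Then $\|x_n-\Pi_\varepsilon x_n\|\leq\|Bx_n\|/\varepsilon\to0$, so Claim~1 gives
\[
\varlimsup_{n\to\infty}\|x_n\|\leq\Gamma\Big(\|\Pi_\varepsilon x_0\|+\sum_{k\in\NN}\|\Pi_\varepsilon e_k\|\Big).
\]
Because $x_0$ and all $e_k$ are orthogonal to $\ker B$, the right side tends to $0$ as $\varepsilon\downarrow0$, by dominated convergence. Thus $x_n\to0$, and $y_n\to0$ since $|\alpha_n|\leq\Gamma$.

It remains to verify that $\sum_nf(x_n)<+\infty$ in the three cases.

\ref{sc:i}: This follows from Fact~\ref{f:weak}.

\ref{sc:ii}: Choose $\sigma\in\left]1,2\right[$ with $\sigma<\varliminf n(1-\alpha_n)$. Below, $n$ is so large that $n(1-\alpha_n)\geq\frac n2(1-\alpha_n^2)\geq\sigma$. Put
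\[
d_n:=x_n-x_{n-1},\qquad E_n:=f(x_n)+\tfrac12\|d_n\|^2,\qquad U_n:=\tfrac12\|x_n\|^2-\tfrac{\alpha_n}2\|x_{n-1}\|^2.
\]
We apply Fact~\ref{f:basic}\ref{f:b2} with $(x,y)=(x_n,y_n)$, and we complete the square in $2U_n=(1-\alpha_n)\|x_{n-1}\|^2+2\scal{x_{n-1}}{d_n}+\|d_n\|^2$. This gives
\begin{equation}\label{e:EU}
E_{n+1}\leq E_n-\frac\sigma n\|d_n\|^2\qquad\text{and}\qquad U_n\geq-\frac n2\|d_n\|^2.
\end{equation}
Suppose that $\gamma\geq1$ satisfies
\begin{equation}\label{e:gamma}
\scal{\nabla f(y_n)}{y_n}\geq\gamma f(y_n).
\end{equation}
Since $f(y_n)\geq f(x_{n+1})+\frac12\|\nabla f(y_n)\|^2$, we then have
\[
\tfrac12\|y_n\|^2-\tfrac12\|x_{n+1}\|^2=\scal{\nabla f(y_n)}{y_n}-\tfrac12\|\nabla f(y_n)\|^2\geq\gamma f(x_{n+1}).
\]
Now $\|y_n\|^2=(1+\alpha_n)\|x_n\|^2-\alpha_n\|x_{n-1}\|^2+\alpha_n(1+\alpha_n)\|d_n\|^2$ and $0\leq\alpha_n\leq\alpha_{n+1}\leq1$. Hence \eqref{e:gamma} implies
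\begin{equation}\label{e:virial}
U_{n+1}\leq U_n+\|d_n\|^2-\gamma f(x_{n+1}).
\end{equation}

We use \eqref{e:virial} twice. First, \eqref{e:gamma} holds with $\gamma=1$ by convexity. By \eqref{e:EU}, $E_n$ decreases to some $E\geq0$ and $\sum\|d_n\|^2/n<+\infty$. Kronecker's lemma gives $\frac1n\sum_{k\leq n}\|d_k\|^2\to0$. Summing \eqref{e:virial} and using $f(x_{n+1})\geq E-\frac12\|d_{n+1}\|^2$, we find $\varlimsup U_n/n\leq-E$. On the other hand, \eqref{e:EU} and $\varliminf\|d_n\|=0$ give $\varlimsup U_n/n\geq0$. So $E=0$, and $By_n\to0$ by \eqref{e:small}.

Second, fix $\gamma\in\left]2/\sigma,2\right[$. By \eqref{e:taylor} and $By_n\to0$, \eqref{e:gamma} holds for all large $n$. Put $H_n:=nE_n+\frac\sigma2U_n$, which is nonnegative by \eqref{e:EU}. Then
\begin{align*}
H_{n+1}-H_n&=E_{n+1}+n(E_{n+1}-E_n)+\tfrac\sigma2(U_{n+1}-U_n)\\
&\leq\tfrac12\|d_{n+1}\|^2-\tfrac\sigma2\|d_n\|^2-\big(\tfrac{\sigma\gamma}2-1\big)f(x_{n+1}).\tag{by \eqref{e:EU} and \eqref{e:virial}}
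\end{align*}
Since $\sigma>1$, $\sigma\gamma>2$, and $d_n\to0$, summation yields $\sum_nf(x_n)<+\infty$.

\ref{sc:iii}: Put $R:=\|x_0\|$, so that $18\Gamma^4MR\leq1$. We show by induction that $\sum_{k<n}\|e_k\|\leq R$. This is clear for $n=0$. If it holds for $n$, then \eqref{e:stab} with $\Pi=\Id$, together with $\|B\|\leq1$ and \eqref{e:yx}, gives
\[
\sum_{k=0}^n\|Bx_k\|^2\leq4\Gamma^2R^2\qquad\text{and}\qquad\sum_{k=0}^n\|By_k\|^2\leq36\Gamma^4R^2.
\]
Thus $M\|By_k\|\leq6\Gamma^2MR\leq1$ for $k\leq n$, and \eqref{e:err} yields $\sum_{k\leq n}\|e_k\|\leq18\Gamma^4MR^2\leq R$. The induction is complete. It shows that $\sum\|Bx_n\|^2<+\infty$, so $\sum f(x_n)<+\infty$ by \eqref{e:taylor}.
\end{proof}

\begin{remark}[scope and related work]
Case~\ref{sc:ii} covers $\alpha_n=n/(n+\alpha)$ for every $\alpha>1$, whereas classical FISTA corresponds to $\alpha=3$. Its proof combines the quantity $U_n$ of Alvarez and Attouch \cite{AA} with the observation of Aujol, Dossal, and Rondepierre \cite{ADR} that an inequality such as \eqref{e:gamma} improves the decay of the function values when $\alpha<3$. Case~\ref{sc:iii} allows arbitrary momentum in $[-1,1]$, and its smallness condition is void when $M=0$. We do not know whether that condition can be dropped for $M>0$, or whether the constant $1$ in \ref{sc:ii} is optimal.
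\end{remark}

We end with a class of nonquadratic problems to which Theorem~\ref{t:sc} applies.

\begin{example}[nonquadratic data fitting]
Let $Y$ be a real Hilbert space, let $A\colon X\to Y$ be continuous and linear, and let $f=h\circ A$. Suppose that $h$ is convex and smooth, that $\nabla^2h$ is $\ell$-Lipschitz, and that $\nabla^2h(As)\geq\rho\Id$ for some $\rho>0$. Then
\[
\big|\|u\|_x^2-\|u\|_s^2\big|\leq\ell\|A(x-s)\|\|Au\|^2\leq\ell\rho^{-3/2}\|x-s\|_s\|u\|_s^2,
\]
so \eqref{sc3} holds with no condition on $\ran A$. An instance is $Y=\ell^2(\NN)$ and $h(y)=\sum_k\ln\cosh(y_k-b_k)$ with $b\in A(V)$. If moreover $X=V=Y$ and $A$ is diagonal with positive entries tending to $0$, then $S=\{s\}$ and $F$ has infimum $\mu$ on every sphere centred at $s$. The growth conditions under which strong convergence is proved in \cite{ADLR} therefore fail. Nevertheless, $x_n\to s$ and $y_n\to s$ in each case of Theorem~\ref{t:sc}.
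\end{example}

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{AA} F.~Alvarez and H.~Attouch: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Analysis} 9 (2001), 3--11.
\bibitem{ADLR} J.-F.~Aujol, C.~Dossal, H.~Labarri\`ere, and A.~Rondepierre: Strong convergence of FISTA iterates under H\"olderian and quadratic growth conditions, arXiv:2407.17063, July 2024.
\bibitem{ADR} J.-F.~Aujol, C.~Dossal, and A.~Rondepierre: Optimal convergence rates for Nesterov acceleration, \emph{SIAM Journal on Optimization} 29 (2019), 3131--3153.
\bibitem{BBGM} S.~Bartz, H.H.~Bauschke, Y.~Gao, and W.M.~Moursi: Strong convergence of FISTA for affinely constrained convex quadratic minimization, arXiv:2604.01636, April 2026.
\bibitem{BC} H.H.~Bauschke and P.L.~Combettes: \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.
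\bibitem{BM} H.H.~Bauschke and W.M.~Moursi: Understanding FISTA's weak convergence: a step-by-step introduction to the 2025 milestone, arXiv:2601.15398, January 2026.
\bibitem{BTung} H.H.~Bauschke and T.T.~Tung: FISTA converges only weakly, arXiv:2612.10287, December 2026.
\bibitem{Beck} A.~Beck: \emph{First-Order Methods in Optimization}, SIAM, 2017.
\bibitem{BT} A.~Beck and M.~Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM Journal on Imaging Sciences} 2 (2009), 183--202.
\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss: \emph{Geometric Nonlinear Functional Analysis}, Volume~1, AMS, 2000.
\bibitem{BFN} R.I.~Bo\c{t}, J.~Fadili, and D.-K.~Nguyen: The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715, October 2025.
\bibitem{JR} U.~Jang and E.K.~Ryu: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513, October 2025.
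\bibitem{Kind} S.~Kindermann: Optimal-order convergence of Nesterov acceleration for linear ill-posed problems, \emph{Inverse Problems} 37 (2021), 065002; arXiv:2101.08168.
\bibitem{LLS} J.~Liang, T.~Luo, and C.-B.~Sch\"onlieb: Improving ``fast iterative shrinkage-thresholding algorithm'': faster, smarter, and greedier, \emph{SIAM Journal on Scientific Computing} 44 (2022), A1069--A1091.
\bibitem{MNPV} W.M.~Moursi, A.~Naguib, V.~Pavlovic, and S.A.~Vavasis: Accelerated proximal gradient methods in the affine-quadratic case: strong convergence and limit identification, arXiv:2511.06560, November 2025.
\bibitem{Nest} Y.~Nesterov: A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Doklady Akademii Nauk SSSR} 269 (1983), 543--547.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii: \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{Neu} A.~Neubauer: On Nesterov acceleration for Landweber iteration of linear ill-posed problems, \emph{Journal of Inverse and Ill-Posed Problems} 25 (2017), 381--390.
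\bibitem{OC} B.~O'Donoghue and E.~Cand\`es: Adaptive restart for accelerated gradient schemes, \emph{Foundations of Computational Mathematics} 15 (2015), 715--732.
\bibitem{Simon} B.~Simon: \emph{Orthogonal Polynomials on the Unit Circle, Part~1: Classical Theory}, AMS, 2005.
\end{thebibliography}

\end{document}
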